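\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pn}{\mathbf P_n}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\bbR}{\mathbb R}

\begin{document}

\title{\bf\large Optimal Signal Strength for Nonparametric Feature Selection\\ in High-Dimensional Data with General Losses and Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu, Wang and Zeng (2021) proposed a tensor product kernel criterion for feature selection with a convex loss. Their main theorem states that, under a condition on the design, some local minimizer selects the important features. We remove the design condition and determine how weak those features may be. Suppose that the Bayes prediction function is $\beta$-smooth and depends on $q$ of $p$ features, and that the derivative of the loss has smoothness $s\in[1,2]$. Up to logarithmic factors, the minimax squared signal for exact selection from $n$ observations, over all designs and all such losses, is
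\[
\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{4\beta}{4\beta+q}}+n^{-\frac{2\beta}{q}}+n^{-\frac{2s\beta}{2\beta+q}}.
\]
The first two terms are familiar from the white noise model. The third is the cost of an arbitrary design, and the fourth is the cost of a rough loss. Selection is as hard as estimation for asymmetric least squares, and as easy as for ordinary least squares once $s\ge3/2$. Our procedures use a multiscale tensor product kernel and do not need to know $q$. For a fixed signal, the global minimizer of a penalized criterion has the oracle property whenever $\log p=o(n)$.
\end{abstract}

\section{Introduction}

Genomic and imaging studies record many more features than subjects. The features are often strongly dependent, and there is seldom a reason to trust a linear or additive model. A theory of feature selection for such data should assume little about the distribution of the features, and it should say how large an effect must be before it can be found.

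Yu, Wang and Zeng (2021), henceforth YWZ, attach a weight to each feature in a tensor product kernel and minimize a penalized empirical risk with a general convex loss. Their Theorem 3 asserts that some local minimizer attains the Bayes risk and has the correct support with probability tending to one. It assumes an eigenvalue condition on the design, a signal of fixed size, and $\log p=o(n^a)$ for some $a<1$. Other kernel selectors threshold estimated gradients (He et al., 2018) or learn feature weights by gradient descent (Jordan et al., 2021; Ruan et al., 2021, 2025). The latter papers give guarantees for stationary points under structural assumptions on the features or the signal.

The closest work on optimality is Comminges and Dalalyan (2012). They found the minimax separation rate for selection in the white noise model, and extended part of their results to regression with a known design density. Yang and Tokdar (2015) obtained the slower minimax rate for estimation. In fixed dimension, Lundborg et al.\ (2024) test the significance of a variable at the optimal rate under regularity conditions on the design. The effect of a rough design has been studied for variance and covariance functionals (McClean et al., 2024; Aronow and Lopatto, 2026; Dobriban et al., 2026). These results concern conditional means, and they do not determine the selection threshold for an arbitrary design or a general loss.

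We determine that threshold up to logarithmic factors. With $L=\log(np)$, define
\begin{equation}\label{rho}
\rho_s(m,d)=\frac Lm+\Big(\frac{\sqrt L}{m}\Big)^{4\beta/(4\beta+d)}+m^{-2\beta/d}+m^{-2s\beta/(2\beta+d)} .
\end{equation}
First, for the losses of YWZ and any design, the global minimizer of a modified criterion selects the correct features once the squared signal exceeds a multiple of $\rho_1(n,q)$. This step uses standard localization arguments. Second, when the derivative of the loss has smoothness $s>1$, a different procedure succeeds at the level $\rho_s(n,q)$, up to a logarithm in the first term. This level can be polynomially smaller than the error of any estimator of the prediction function. Third, each of the four terms is necessary, up to logarithms. The last two results are the main contribution. They are statistical rather than computational, since our procedures search over subsets of features.

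Section 2 describes the kernel and the two procedures. Section 3 proves two properties of the kernel and then states the main theorems. Section 4 discusses what remains open, and the Appendix proves the main theorems.

\section{Method}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^p\times\mathcal Y$, where $\mathcal Y\subset[-1,1]$. We assume $1\le L\le n$. The loss is $l(y,a)$, and $l',l''$ are its derivatives in $a$. The Bayes prediction function $f_0$ minimizes $E\,l(Y,f(X))$ over measurable $f$. We write $X_T$ for the features indexed by $T\subset\{1,\dots,p\}$, $X_{-j}$ for all features but the $j$th, and $\Pn$ for the empirical measure.

Fix $\beta,R>0$ and let $\ell=\lceil\beta\rceil-1$. The class $\cC_d(R)$ consists of functions on $\bbR^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $R$, and whose derivatives of order $\ell$ are H\"older with exponent $\beta-\ell$ and constant $R$. Constants $c,C>0$ may depend on $\beta$, $R$, the constants describing the loss, and the size of the feature set at hand. They never depend on $n$, $p$ or the design.

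For a set $T$ of size $t\ge1$, the kernel of YWZ with unit weights on $T$ is
\[
\kappa_{T,\sigma}(x,\tilde x)=\prod_{j\in T}\big[1+\exp\{-(x_j-\tilde x_j)^2/(2\sigma^2)\}\big].
\]
Given a nominal sample size $m\ge1$, call an integer $J\ge0$ \emph{admissible} if $2^{Jt}\le m$ and $2^{J(2\beta+t/2)}\le m$. We combine dyadic bandwidths and set
\begin{equation}\label{kernel}
\cK_{T,J,m}=2^{-t}\sum_{j=0}^J a_j\,\kappa_{T,2^{-j}},\qquad
a_j=\frac{(J-j+1)^2\,2^{jt+2\beta(J-j)}}{70\,m}.
\end{equation}
Its reproducing kernel Hilbert space (RKHS) is $\cH_{T,J,m}$, with norm $\|\cdot\|_{\cH}$.

Our first procedure is penalized risk minimization. Let $J$ be the largest integer with $2^{J(2\beta+t)}\le n$, and let $\widehat f_T$ attain
\[
\mathcal L(T)=\min\big\{\Pn l(Y,f(X))+n^{-1}\|f\|_{\cH}^2:\ f\in\cH_{T,J,n},\ \|f\|_\infty\le2R\big\}.
\]
This is a strictly convex problem. With tuning constants $\Gamma_t$, we select
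\begin{equation}\label{erm}
\widehat S\in\arg\min_{T\ne\emptyset}\big\{\mathcal L(T)+\Gamma_{|T|}\,r_n(|T|)\big\},\qquad r_n(t)=L/n+n^{-2\beta/(2\beta+t)}.
\end{equation}
Here $r_n(t)\asymp\rho_1(n,t)$, because the second term of \eqref{rho} is a weighted geometric mean of the two terms of $r_n$.

The second procedure is for losses with $|l'|\le c_0$ and $c_0^{-1}\le l''\le c_0$. It uses two independent samples of size $n$; splitting one sample changes only constants. Linearizing $l'$ around a pilot estimate expresses $f_0$ approximately as a ratio of two conditional means. Neither mean need be smooth, so we do not estimate them. Instead we bring small groups of observations to a common denominator.

\medskip
\noindent\textbf{Algorithm 1.} Step 1 uses the first sample, and Steps 2--4 use the second.
\begin{enumerate}
\item \emph{Pilot.} For each $d\le p$, let $\cF_d=\{x\mapsto F(x_U):|U|=d,\ F\in\cC_d(R)\}$. For each dyadic $\delta\in[1/n,1]$, take a minimal $\delta$-net $\mathcal N_\delta$ of $\cF_d$ in the supremum norm on $[0,1]^p$, and put $h_\delta=2\log|\mathcal N_\delta|+4dL$. Let $n_1(A)$ count the first-sample points in $A$. Choose $\tilde f_d\in\cF_d$ such that
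\begin{equation}\label{accept}
\Big\{\sum_{i:X_i\in A}l'(Y_i,\tilde f_d(X_i))\Big\}^2\le2c_0^2\,n_1(A)\,h_\delta
\end{equation}
for all these $\delta$ and all $A=\{g-g'>3\delta\}$ with $g,g'\in\mathcal N_\delta$. If there is no such function, set $\tilde f_d=0$.

\item \emph{Groups.} For a nonempty candidate $T$, let $N=4\binom{|T|+\ell}{\ell}$. We run rounds $r=0,1,\dots$ as long as $m_r=n2^{-r}\ge L$, and all points enter round $0$. In each round, repeatedly remove a group of $N$ points of least $\ell_\infty$-diameter in the coordinates $T$, until fewer than $N$ remain. Ties are broken by index, and the remainder is discarded.

For a group $g$, let $\Pi_g$ project $\bbR^g$ orthogonally onto the complement of the polynomials in $X_T$ of degree at most $\ell$. A point $i\in g$ is \emph{covered} if $(\Pi_g)_{ii}\ge1/2$. Otherwise it enters the next round. Since $\tr(I-\Pi_g)\le N/4$, round $r$ has at most $m_r$ points.

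\item \emph{Contrasts.} Fix a round and a set $U$ of size $d\ge|T|$. For $i\in g$, put
\[
W_i=l''(Y_i,\tilde f_d(X_i)),\quad V_i=W_i\tilde f_d(X_i)-l'(Y_i,\tilde f_d(X_i)),\quad Y_i^*=V_i\prod_{j\in g\setminus\{i\}}W_j .
\]
Let $\Pi$ be block diagonal with blocks $\Pi_g$, and let $\zeta=\Pi Y^*$.

\item \emph{Statistic.} Let $J$ be the largest integer with $2^{Jd}\le m_r$ and $2^{J(2\beta+d/2)}\le m_r/\sqrt L$. Let $G$ be the Gram matrix of $\cK_{U,J,m_r}$ on the grouped points. Set
\[
\omega=c_0^N,\qquad \epsilon=(8N\omega^4)^{-1},\qquad H=I-(I+\epsilon\,\Pi G\Pi)^{-1}.
\]
Let $H^\circ$ be $H$ with its diagonal blocks set to zero, and put $Q_r(T,U)=\zeta^\top H^\circ\zeta$.

\item \emph{Output.} Reject $T$ if $Q_r(T,U)>\Gamma'_{|U|}\,m_r\rho_s(m_r,|U|)$ for some $r$ and $U$, where the $\Gamma'_d$ are tuning constants. Return a smallest unrejected set $\widehat S$ (any set if all are rejected), together with $\widehat f_{\widehat S}$.
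\end{enumerate}

\noindent\textbf{Remark 1.} For least squares the pilot cancels from $V_i$ and $W_i$, so Step 1 can be skipped. Step 1 adapts the comparison sets of Yatracos (1985). Local contrasts come from variance estimation (Gasser et al., 1986). Step 4 is a kernel specification statistic in the manner of Fan and Li (1996), with ridge regularization as in, for example, Sang et al.\ (2026).

\medskip
\noindent\textbf{Remark 2.} A theorem about global minimizers requires a change in the penalty of YWZ. Their truncated Lasso vanishes when every weight equals its upper bound $M$, and the rest of their profiled criterion is nonincreasing in each weight. Thus selecting all features is always globally optimal for that criterion.

\section{Theoretical Properties}

We begin with the approximation power and the complexity of the kernel \eqref{kernel}. These are quantitative counterparts of Theorems 1 and 2 of YWZ; see Eberts and Steinwart (2013) for related bounds with one Gaussian bandwidth. Combining bandwidths lets us keep the kernel bounded without losing logarithmic factors.

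\begin{theorem}\label{approx}
Let $|T|=t$ and $F\in\cC_t(R)$. There is $\phi\in\cH_{T,J,m}$ with $\|\phi\|_\infty\le2R$ and
\[
m\sup_{x\in[0,1]^p}|\phi(x)-F(x_T)|^2+\|\phi\|_{\cH}^2\le Cm2^{-2J\beta}.
\]
\end{theorem}

\begin{proof}
Multiply $F$ by a smooth, compactly supported cutoff equal to one on $[0,1]^t$. Let $\vartheta$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near zero. Put $F_j=F*2^{jt}\vartheta(2^j\cdot)$. All moments of $\vartheta$ of positive order vanish, so Taylor's formula and Minkowski's inequality give
\[
\|F-F_j\|_\infty+\|F-F_j\|_{L_2(\bbR^t)}\le C2^{-j\beta}.
\]
Let $g_0=F_0$ and $g_j=F_j-F_{j-1}$. Then $g_j$ has $L_2$ norm at most $C2^{-j\beta}$ and spectrum in the ball of radius $2^j$.

The squared Gaussian RKHS norm at bandwidth $\sigma$ is $c\sigma^{-t}\int|\hat g(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi$. For $g_j$ and $\sigma=2^{-j}$ it is at most $C2^{j(t-2\beta)}$. The Gaussian kernel on $\bbR^t$ is one summand in the expansion of $\kappa_{T,\sigma}$. Hence the norm formula for sums of kernels gives
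\[
\|F_J\|_{\cH}^2\le C\sum_{j=0}^J2^{j(t-2\beta)}/a_j\le Cm2^{-2J\beta}\sum_{j=0}^J(J-j+1)^{-2}.
\]
Take $\phi=F_J$ if the bound $C2^{-J\beta}$ on the uniform error is at most $R$. Otherwise $\phi=0$ has the required properties.
\end{proof}

For a finite measure $\nu$, let $\Sigma_\nu=\int\cK(x,\cdot)\otimes\cK(x,\cdot)\,d\nu(x)$. When $\nu$ counts sample points, $\Sigma_\nu$ has the same nonzero eigenvalues as the Gram matrix.

\begin{theorem}\label{dim}
Let $|T|=t$, let $J$ be admissible, and let $\cK=\cK_{T,J,m}$. Then $\cK(x,x)\le1$, and every measure $\nu$ on $[0,1]^p$ of mass at most $m$ satisfies
\[
\tr\{\Sigma_\nu(I+\Sigma_\nu)^{-1}\}\le C2^{Jt}.
\]
\end{theorem}

\begin{proof}
Write $i=J-j$. The quantity $2^{(J-i)t+2\beta i}/m$ is log-linear in $i$. It is at most $1$ at $i=0$ and at most $2^{-Jt/2}$ at $i=J$, so it is at most $2^{-i/2}$ throughout. Therefore
\[
\cK(x,x)=\sum_ja_j\le\frac1{70}\sum_{i\ge0}(i+1)^22^{-i/2}<1 .
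\]

Let $\Phi_0$ be the canonical feature map on $\bbR^t$ of $2^{-t}\kappa_{T,1}$. This kernel is smooth and stationary, so each derivative of $\Phi_0$ is bounded in norm. The trace may be computed with the feature map $\Phi(x)=(\sqrt{a_j}\,\Phi_0(2^jx_T))_{j\le J}$.

For each $j$, divide $[0,1]^t$ into $\lceil2^{J-i/2}\rceil^t$ equal cubes. On each cube, expand $\Phi_0(2^j\cdot)$ to degree $\lceil2\beta\rceil-1$. The remainder has norm at most $C2^{-i\beta}$, and the Taylor coefficients span a space $E_j$ of dimension at most $C2^{Jt-it/2}$. Thus $E=\bigoplus_jE_j$ has dimension at most $C2^{Jt}$, and
\[
m\operatorname{dist}(\Phi(x),E)^2\le C\sum_jma_j2^{-2i\beta}\le C2^{Jt}\sum_{i\ge0}(i+1)^22^{-it}\le C2^{Jt}.
\]
Finally, bound $\Sigma_\nu(I+\Sigma_\nu)^{-1}$ by $I$ when taking the trace over $E$, and by $\Sigma_\nu$ when taking it over $E^\perp$.
\end{proof}

For the main results, let $\cE(f)=E\{l(Y,f(X))-l(Y,f_0(X))\}$. We use the following conditions, with $c_0\ge1$.

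\medskip
\noindent(A1) For every $y\in\mathcal Y$, $l(y,\cdot)$ is convex, and it is $c_0$-Lipschitz on $[-2R,2R]$.

\noindent(A2) $c_1\|f-f_0\|_{L_2(P)}^2\le\cE(f)\le c_2\|f-f_0\|_{L_2(P)}^2$ whenever $\|f\|_\infty\le2R$.

\noindent(A3) $f_0(X)=F(X_S)$ almost surely, where $|S|=q\ge1$ and $F\in\cC_q(R)$.

\noindent(A4) On $[-2R,2R]$, the derivative $l'(y,\cdot)$ exists and its difference quotients lie in $[c_0^{-1},c_0]$. This is (A4) \emph{with index $s=1$}. It holds \emph{with index $s\in(1,2]$} if, in addition, $l''(y,\cdot)$ exists there and is H\"older with exponent $s-1$ and constant $c_0$.
\medskip

When $|f_0|\le R$, the loss conditions (C1)--(C3) of YWZ imply (A1) and (A2). Their (C1) gives (A1). Their (C2) gives the lower bound in (A2) for small $\cE(f)$, and boundedness extends it to all $f$ in question. For the upper bound, optimality of $f_0$ gives $E\{l'(Y,f_0)\mid X\}=0$. Convexity then yields $\cE(f)\le E[\{l'(Y,f)-l'(Y,f_0)\}(f-f_0)]$, and their (C3) applies.

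Conditions (A1), (A3) and (A4) also imply (A2). Least squares, the log-cosh loss, and the exponential and logistic losses for $\mathcal Y=\{-1,1\}$ all have index $2$. The loss
\[
l_s(y,a)=\tfrac12(y-a)^2+\tfrac1{s+1}(y-a)_+^{s+1},\qquad\mathcal Y=[-1,1],
\]
has index $s$, and $l_1$ is an asymmetric least squares loss.

Nothing replaces the design condition (C4) of YWZ, and this matters. If the indices of the matrix in (C4) run over the sample, its entries lie between $1$ and $(1+M)^{2q}$. Its condition number is then at least $n(1+M)^{-2q}$, whereas (C4) and (C5) ask for $O(n^{1/6})$.

We measure the squared signal by
\[
\Delta=\min_{|T|\le q,\ T\ne S}\Delta_T,\qquad\Delta_T=E\Var\{f_0(X)\mid X_T\}.
\]
Thus $\Delta>0$ says exactly that $S$ is the unique smallest set on which $f_0$ depends. Every competing $T$ omits a member of $S$, so
\[
\Delta\ge\Delta_-:=\min_{j\in S}E\Var\{f_0(X)\mid X_{-j}\}.
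\]
If the unimportant features are independent of $X_S$, both quantities equal the smallest importance in the sense of YWZ. Our upper bounds use $\Delta$ and our lower bounds use $\Delta_-$, so the conclusions hold for either definition.

\begin{theorem}\label{main1}
Assume (A1)--(A3). There are constants $\Gamma_t$, depending only on $t,\beta,R,c_0,c_1,c_2$, and a constant $C$ with the following property. If $\Delta\ge Cr_n(q)$, then with probability at least $1-C/(np)-\exp\{-n^{q/(2\beta+q)}\}$, every minimizer $\widehat S$ in \eqref{erm} satisfies:
\begin{enumerate}
\item[(a)] $\cE(\widehat f_{\widehat S})\le Cn^{-2\beta/(2\beta+q)}$;
\item[(b)] every feature in $S$ is selected;
\item[(c)] no feature outside $S$ is selected.
\end{enumerate}
\end{theorem}

The rate in (a) is the usual optimal rate when $S$ is known, and it does not involve $p$. For a fixed signal, the theorem needs only $\log p=o(n)$. In that case smoothness is not needed for consistency; see Remark 3 in the Appendix. The next theorem shows that a smoother loss allows much weaker signals.

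\begin{theorem}\label{main2}
Assume (A1), (A3), and (A4) with index $s\in(1,2]$. There are constants $\Gamma'_d$, depending only on $d,\beta,R,c_0,s$, and a constant $C$ with the following property. If
\[
\Delta\ge C\{\rho_s(n,q)+n^{-1}L\log n\},
\]
then the output of Algorithm 1 satisfies (a)--(c) with the probability stated in Theorem \ref{main1}.
\end{theorem}

Our last theorem supplies the lower bounds. It applies even to estimators that know $q$, $\beta$ and $R$.

\begin{theorem}\label{lower}
Fix $q,\beta,R$. Let $l$ satisfy (A1) and (A4), and suppose that $l'(y_+,a_0)<0<l'(y_-,a_0)$ for some $y_\pm\in\mathcal Y$ and $|a_0|<R$. There is $c>0$ such that the following holds for all large $n$ and all $p\ge q+1$ with $\log p\le n$. For every estimator $\widehat S$, some distribution satisfies (A3), $\Delta_-\ge c\delta_n$ and $P(\widehat S\ne S)\ge1/4$, in each of these cases:
\begin{enumerate}
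\item[(i)] $\delta_n=n^{-1}\log p+(n^{-1}\sqrt{\log p})^{4\beta/(4\beta+q)}$;
\item[(ii)] $\delta_n=(n\log n)^{-2\beta/q}$;
\item[(iii)] $\delta_n=n^{-2s\beta/(2\beta+q)}(\log n)^{-4s}$, provided that $l=l_s$ with $s\in[1,2]$.
\end{enumerate}
\end{theorem}

Theorems \ref{main1}--\ref{lower} identify $\rho_s(n,q)$, up to powers of $\log n$, as the minimax threshold over losses of index $s$. In particular, under the loss conditions of YWZ alone, Theorem \ref{main1} cannot be improved by a power of $n$.

If $s\ge3/2$, the fourth term of \eqref{rho} is bounded by the second when $q\le4\beta$, and by the third when $q\ge4\beta$. Every such loss covered by Theorem \ref{lower} therefore has the threshold of least squares, up to logarithms. The value $3/2$ cannot be lowered, as (iii) shows for $q=4\beta$ and $p$ polynomial in $n$.

Suppose that $s\ge3/2$, $q\le4\beta$ and $p\ge n$. Then the bounds match up to constants, unless $L$ lies between $n^{q/(2\beta+q)}/\log^2n$ and $n^{q/(2\beta+q)}$. Below this window $n^{-1}L\log n$ is bounded by the second term of \eqref{rho}, and above it Theorem \ref{main1} applies.

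As an example, take $\beta=1$, $q=8$ and $p$ polynomial in $n$, and ignore logarithms. The white noise rate is $n^{-1/3}$. With an arbitrary design, the threshold is $n^{-1/4}$ for the least squares and exponential losses, and $n^{-1/5}$ for asymmetric least squares.

\section{Discussion}

Consistent nonparametric feature selection needs no condition on the design beyond identifiability. The signal it requires depends on the ambient dimension, on the smoothness of the prediction function, and on the smoothness of the loss. The last dependence does not appear in the estimation bound (a), which has the same order for all the losses considered.

Several questions remain. The logarithmic gaps between our bounds are not closed. For $s<3/2$, the fourth term is proved necessary for $l_s$, and a particular loss of the same index may do better. The tuning uses $\beta$, $R$ and the constants of the loss, and $q$ is unknown but fixed. Finally, neither procedure is practical for large $q$, and we give no guarantee for coordinate descent and report no numerical study.

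\appendix
\section{Proof of Theorem \ref{main1}}

We use the localization method of Bartlett et al.\ (2005). We also use Talagrand's inequality (Bousquet, 2002) in the following form. For a separable class of functions $g$ bounded by $b$ and with variances at most $\sigma^2$, the variable $Z=\sup_g|(\Pn-P)g|$ is at most $2EZ+C(\sigma\sqrt{y/n}+by/n)$ with probability at least $1-e^{-y}$.

Fix $T$ of size $t$, and let $D=2^{Jt}\le n^{t/(2\beta+t)}$. For $f$ feasible in the definition of $\mathcal L(T)$, put
\[
g_f=l(Y,f)-l(Y,f_0),\qquad \mathcal V(f)=\cE(f)+n^{-1}\|f\|_{\cH}^2,\qquad Z_v=\sup_{\mathcal V(f)\le v}|(\Pn-P)g_f| .
\]
If $\{\mathcal V\le v\}$ is nonempty, fix $f_1$ in it. Let $\Sigma=\Sigma_{nP_X}$. By (A2), each $f$ in this set satisfies $\langle f-f_1,(I+\Sigma)(f-f_1)\rangle_{\cH}\le Cnv$. Symmetrization, contraction, Cauchy--Schwarz and Theorem \ref{dim} give
\[
EZ_v\le E|(\Pn-P)g_{f_1}|+C\big[n^{-1}v\tr\{\Sigma(I+\Sigma)^{-1}\}\big]^{1/2}\le C\sqrt{vD/n}.
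\]
On this set $|g_f|\le C$ and $Eg_f^2\le Cv$. Hence $Z_v\le C\{\sqrt{v(D+y)/n}+y/n\}$ with probability at least $1-e^{-y}$.

For $k\ge0$, take $v=2^kv_0$ and $y=x+k+1$, where $v_0=C'(D+x)/n$. If $C'$ is large, then with probability at least $1-e^{-x}$ we have $Z_{2^kv_0}\le2^kv_0/4$ for all $k$. On this event, all feasible $f$ satisfy
\begin{equation}\label{iso}
\tfrac12\mathcal V(f)-v_0\le\Pn g_f+n^{-1}\|f\|_{\cH}^2\le\tfrac32\mathcal V(f)+v_0 .
\end{equation}

Apply \eqref{iso} to every $T$ with $x=2|T|L$. The total failure probability is at most $\sum_{t\ge1}\binom pte^{-2tL}\le2/(np)$. We always have $\mathcal V(f)\ge c_1\Delta_T$. For $T=S$, Theorem \ref{approx} gives $\inf\mathcal V\le Cn^{-2\beta/(2\beta+q)}$. So, with $Z=\Pn l(Y,f_0)$, there are nondecreasing positive constants $C_t$ such that
\[
\mathcal L(T)\ge Z+\tfrac12c_1\Delta_T-C_{|T|}r_n(|T|)\quad\text{for all }T,\qquad
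\mathcal L(S)\le Z+C_qr_n(q).
\]

Choose $\Gamma_t=3(C_1+\dots+C_t)$. The criterion \eqref{erm} at $S$ is at most $Z+(\Gamma_q+C_q)r_n(q)$. At any larger set it is at least $Z+(\Gamma_q+2C_q)r_n(q)$, since $r_n$ is nondecreasing. At any other set of size at most $q$ it is at least $Z+c_1\Delta/2$. This proves (b) and (c).

Finally, apply \eqref{iso} to $T=S$ with $x=n^{q/(2\beta+q)}$. It gives
\[
\cE(\widehat f_S)\le3\inf\mathcal V+4v_0\le Cn^{-2\beta/(2\beta+q)},
\]
whatever the value of $\Delta$. This proves (a).\qed

\medskip
\noindent\textbf{Remark 3.} Suppose that $F$ in (A3) is only measurable and bounded by $R$, and that $F$ and the law of $X_S$ do not change with $n$. Suppose also that $\liminf\Delta>0$ and $\log p=o(n)$, and run \eqref{erm} with any $\beta$. Approximate $F$ in $L_2(P)$ by smooth, compactly supported functions bounded by $R$, and apply the construction of Theorem \ref{approx} to them. This shows that $\inf\mathcal V\to0$ for $T=S$. Add to $r_n$ any sequence that tends to zero and dominates $\inf\mathcal V$. The proof above then gives $P(\widehat S=S)\to1$ and $\cE(\widehat f_{\widehat S})\to0$ in probability.

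\section{Proof of Theorem \ref{main2}}

If $Z$ is a sum of independent variables with values in $[0,b]$, Bernstein's inequality gives
\begin{equation}\label{chern}
\tfrac12EZ-2bx\le Z\le2EZ+2bx
\end{equation}
with probability at least $1-2e^{-x}$. For $|U|=d$, we use deviation bounds at level $x=4dL$. There are at most $dp^{2d}$ pairs $(T,U)$, at most $n$ rounds, and at most $n$ values of $\delta$. Hence all events below hold together with probability at least $1-C/(np)$.

\begin{lemma}\label{pilot}
Let $d\ge q$. With probability at least $1-6ne^{-4dL}$, for every $m\in[1,n]$ and every set $\mathcal I$ of at most $m$ second-sample points,
\[
\sum_{i\in\mathcal I}|\tilde f_d(X_i)-f_0(X_i)|^{2s}\le Cm\rho_s(m,d).
\]
\end{lemma}

\begin{proof}
The $\delta$-entropy of $\cC_d(R)$ on $[0,1]^d$ is at most $C\delta^{-d/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $h_\delta\le C(\delta^{-d/\beta}+L)$.

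Since $E\{l'(Y,f_0)\mid X\}=0$, Hoeffding's inequality shows that $f_0\in\cF_d$ violates a given constraint \eqref{accept} with probability at most $2e^{-h_\delta}$. By \eqref{chern}, the second-sample count satisfies $n_2(A)\le4n_1(A)+Ch_\delta$, except with probability $4e^{-h_\delta}$. Take a union bound over $A$ and $\delta$. On the resulting event, $\tilde f_d$ also satisfies \eqref{accept}.

Let $g,g'\in\mathcal N_\delta$ approximate $\tilde f_d$ and $f_0$. The set $A=\{g-g'>3\delta\}$ contains $\{\tilde f_d-f_0>5\delta\}$, and $\tilde f_d-f_0>\delta$ on $A$. Subtracting the two score sums and using (A4) gives $\delta\,n_1(A)\le C\sqrt{n_1(A)h_\delta}$. The same argument applies with the two functions exchanged. Therefore
\[
n_2\big(|\tilde f_d-f_0|>5\delta\big)\le C\delta^{-2}(\delta^{-d/\beta}+L).
\]
Put $\delta_0=m^{-\beta/(2\beta+d)}$. Summing over dyadic $\delta\in[\delta_0,1]$ bounds the quantity in the lemma by
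\[
Cm\delta_0^{2s}+C\sum_\delta\delta^{2s-2}(\delta^{-d/\beta}+L)\le C(m\delta_0^{2s}+L).
\]
The last step uses $s>1$ and $\log m\le L$.
\end{proof}

Fix $T$, $U$ and a round, with $d=|U|\ge q$. Write $m=m_r$ and $B=m\rho_s(m,d)\ge L$, and let $|\cdot|$ be the Euclidean norm. The choice of $J$ in Step 4 gives
\begin{equation}\label{J}
\sqrt{2^{Jd}L}\le m2^{-2J\beta}\le CB .
\end{equation}

\emph{The mean of the contrasts.} Condition on the first sample and on all features in the second. Let $w_i=EW_i\in[c_0^{-1},c_0]$. Expanding the identity $E\,l'(Y_i,f_0(X_i))=0$ around $\tilde f_d(X_i)$ gives
\[
EV_i=w_i\{f_0(X_i)+\eta_i\},\qquad|\eta_i|\le c_0^2|\tilde f_d(X_i)-f_0(X_i)|^s .
\]
By independence, $EY_i^*=\omega_g\{f_0(X_i)+\eta_i\}$ for $i\in g$, where $\omega_g=\prod_{j\in g}w_j\in[\omega^{-1},\omega]$. This factor is constant within each group. Let $\Omega$ be the diagonal matrix equal to $\omega_g$ on group $g$; it commutes with $\Pi$. Put $\mu=E\zeta$ and $v=\Pi(f_0(X_i))_i$. Lemma \ref{pilot} yields
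\begin{equation}\label{mean}
|\mu-\Omega v|^2\le CB .
\end{equation}

\emph{Concentration.} We have $0\preceq H\preceq I$, and so $\|H^\circ\|\le1$. The ordered eigenvalues of $\epsilon\Pi G\Pi$ are at most those of $G$, so Theorem \ref{dim} gives $\|H\|_F^2\le\tr H\le C2^{Jd}$. The vector $e=\zeta-\mu$ has independent, centered, bounded blocks. Hence $E\exp\langle a,e\rangle\le\exp(C|a|^2)$ for all $a$.

We decouple as in Rudelson and Vershynin (2013). Assign each group at random to one of two classes, and let $e_1,e_2,H_{12}$ be the corresponding subvectors and submatrix. Then $e^\top H^\circ e$ is the average of $4e_1^\top H_{12}e_2$ over assignments. For a fixed assignment and $|\lambda|\le c$,
\[
E\exp(4\lambda e_1^\top H_{12}e_2)\le E\exp(C\lambda^2|H_{12}e_2|^2)\le E\exp(C\lambda^2|H_{12}^\top z|^2)\le\exp(C\lambda^22^{Jd}).
\]
Here $z$ is a standard Gaussian vector, and the middle step uses $\exp(|a|^2/2)=E\exp\langle a,z\rangle$. Apply Jensen's and Markov's inequalities to the quadratic term, and the sub-Gaussian bound to $2\mu^\top H^\circ e$. With \eqref{J}, this gives
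\begin{equation}\label{conc}
|Q_r(T,U)-\mu^\top H^\circ\mu|\le C(|\mu|\sqrt L+B)
\end{equation}
except with probability $4e^{-4dL}$.

\emph{The set $S$ is not rejected.} Let $T=S$. When the $j$th group from the end is formed, at least $jN$ points remain. Dividing $[0,1]^q$ into $\lfloor j^{1/q}\rfloor^q$ equal cubes shows that this group has diameter at most $2j^{-1/q}$. Since $\Pi_g$ annihilates the Taylor polynomial of $F$,
\[
|v|^2\le C\sum_{j\le m}j^{-2\beta/d}\le C(m^{1-2\beta/d}+L)\le CB .
\]
By \eqref{mean} and \eqref{conc}, $Q_r(S,U)\le CB$. Let $\Gamma'_d$ be the largest of these constants over $q\le d$. Then $S$ is not rejected.

\emph{Every other $T$ with $|T|\le q$ is rejected.} Take $U=S$. The variational formula for ridge regression, Theorem \ref{approx} and \eqref{J} give
\[
v^\top(I-H)v=\min_{\phi\in\cH_{S,J,m}}\big\{|v-\Pi(\phi(X_i))_i|^2+\epsilon^{-1}\|\phi\|_{\cH}^2\big\}\le CB .
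\]
Write $I=H+(I-H)$ and apply Cauchy--Schwarz to each part. This gives
\[
\omega^{-1}|v|^2\le\langle\Omega v,v\rangle\le|H^{1/2}\Omega v|\,|v|+C|v|\sqrt B .
\]
With \eqref{mean}, it follows that
\[
\mu^\top H\mu\ge|v|^2/(2\omega^2)-CB,\qquad|\mu|^2\le2\omega^2|v|^2+CB .
\]
Each diagonal block of $H$ has norm at most $\epsilon N$, because $H\preceq\epsilon\Pi G\Pi$ and $G_{ii}\le1$. By the choice of $\epsilon$, we get $\mu^\top H^\circ\mu\ge|v|^2/(4\omega^2)-CB$. Then \eqref{conc} gives
\begin{equation}\label{power}
Q_r(T,S)\ge|v|^2/(8\omega^2)-CB .
\end{equation}

It remains to bound $|v|^2$ from below. Condition now only on the second-sample values $X_{iT}$, which determine the groups. Put $\sigma_i^2=\Var\{f_0(X_i)\mid X_{iT}\}\le R^2$. The contributions of the groups to $|v|^2$ are independent and bounded by $NR^2$. That of group $g$ has mean at least $\sum_{i\in g}(\Pi_g)_{ii}\sigma_i^2$. By \eqref{chern},
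\[
|v|^2\ge\tfrac14\sum_{i\text{ covered in round }r}\sigma_i^2-CL .
\]
An unconditional application of \eqref{chern} gives $\sum_{i\le n}\sigma_i^2\ge n\Delta_T/2-CL$.

Fewer than $N$ points are discarded in each of the $O(\log n)$ rounds, and fewer than $L$ survive the last round. So all but $CL$ points are covered in some round. Each term of $m_r\rho_s(m_r,q)$ is either at most $L$ or geometrically decreasing in $r$. Summing \eqref{power} over the rounds therefore gives
\[
\sum_r\big\{Q_r(T,S)-\Gamma'_qm_r\rho_s(m_r,q)\big\}\ge cn\Delta-C\{n\rho_s(n,q)+L\log n\}>0 .
\]
Thus $T$ is rejected, and $\widehat S=S$. Part (a) follows from the bound for $\widehat f_S$ in Appendix A.\qed

\section{Proof of Theorem \ref{lower}}

Part (i) is the usual second moment argument (Ingster and Suslina, 2003; Comminges and Dalalyan, 2012). Parts (ii) and (iii) use moment matching, as in Lepski et al.\ (1999) and Wu and Yang (2019). The idea of imitating a continuous design by a discrete one appears in Barber (2020); see also Shah and Peters (2020). We first collect the tools.

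\emph{Interpolation.} Let $z_i\in\bbR^q$ and $r_i\in(0,1]$ satisfy $|z_i-z_j|_\infty\ge\max(r_i,r_j)$ for $i\ne j$, and let $|b_i|\le\gamma r_i^\beta$. Then some function in $\cC_q(C\gamma)$ equals $b_i$ on $\{|z-z_i|_\infty\le r_i/8\}$ for every $i$. Indeed, take $\sum_ib_i\varphi((z-z_i)/r_i)$, where $\varphi$ is smooth, equals one on $[-1/8,1/8]^q$, and vanishes outside $[-1/4,1/4]^q$. The summands have disjoint supports.

\emph{Extrapolation.} For an integer $M\ge2$ and $b>0$, there is a signed measure $\varrho$ on $[b/M^2,b]$ such that
\begin{equation}\label{cheb}
\|\varrho\|\le9,\qquad\int P\,d\varrho=P(0)\quad\text{for all polynomials $P$ of degree at most $M$}.
\end{equation}
Here $\|\cdot\|$ is the total variation norm. Indeed, the extremal property of Chebyshev polynomials gives
\[
|P(0)|\le\Big(\frac{M+1}{M-1}\Big)^M\sup_{[b/M^2,b]}|P|\le9\sup_{[b/M^2,b]}|P|,
\]
and the Hahn--Banach and Riesz theorems supply $\varrho$. Below we take $M=\lceil2\log n\rceil$.

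\emph{Two-point outcomes.} For $a$ near $a_0$, the law on $\{y_+,y_-\}$ with Bayes value $a$ gives $y_+$ the probability
\[
\pi(a)=\frac{l'(y_-,a)}{l'(y_-,a)-l'(y_+,a)}\in(0,1).
\]
By (A4), $\pi$ is bi-Lipschitz near $a_0$. For small $|v|$, let $\mathsf B_v$ give $y_+$ the probability $\pi(a_0)+v$. Its Bayes value $a(v)$ is bi-Lipschitz in $v$, and $a(0)=a_0$.

\emph{Grid.} Divide $[0,1]$ into $k$ equal intervals, each with a local coordinate $u\in[0,1]$. The grid points are those with $u\in\{1/4,3/4\}$. The sign of a feature is $\operatorname{sign}(u-1/2)$, and $\chi_T$ is the product of the signs over $T$. Put $K=k^q$.

\subsection*{Proof of (i)}

Let the features be independent and uniform on the grid. For $j=q,\dots,p$, let $S_j=\{1,\dots,q-1,j\}$. Under hypothesis $j$, draw an independent uniform sign $\xi$ for each of the $K$ cells of $X_{S_j}$. In that cell, let $Y\mid X\sim\mathsf B_{\theta\xi\chi_{S_j}}$. If $\theta\le ck^{-\beta}$, interpolation gives (A3). Also $\Delta_-\ge\{a(\theta)-a(-\theta)\}^2/4\ge c\theta^2$.

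Let $P_0$ be the law of the sample when $Y\mid X\sim\mathsf B_0$, and let $\gamma=[\pi(a_0)\{1-\pi(a_0)\}]^{-1}$. With $\xi'$ an independent copy of $\xi$, the likelihood ratio of each mixture has second moment under $P_0$ equal to
\[
E\Big(1+\frac{\gamma\theta^2}K\sum_{i\le K}\xi_i\xi_i'\Big)^n\le\cosh^K\Big(\frac{\gamma n\theta^2}K\Big)\le\exp\min\Big\{\gamma n\theta^2,\ \frac{\gamma^2n^2\theta^4}{2K}\Big\}.
\]
Take either $k=1$ and $\theta^2=c\,n^{-1}\log p$, or $k=\lceil(n^2/\log p)^{1/(4\beta+q)}\rceil$ and $\theta=ck^{-\beta}$. For small $c$, the second moment is at most $N^{1/8}$, where $N=p-q+1\ge2$. By Cauchy--Schwarz, the average probability of correct selection is at most
\[
N^{-1}\sum_j\{N^{1/8}P_0(\widehat S=S_j)\}^{1/2}\le N^{-7/16}<3/4 .
\]
The two choices of $k$ give the two terms of $\delta_n$.\qed

\medskip
In the other two parts, let $S=\{1,\dots,q\}$ and $S'=\{1,\dots,q-1,q+1\}$. Set $X_j=0$ for $j>q+1$, and keep $X_{q+1}$ in the same interval as $X_q$. Then $X$ lies in one of $K$ blocks, and each of $X_S$ and $X_{S'}$ determines the block. We take $k$ even, and assign half of the blocks to $S$ and half to $S'$. Let $\theta=ck^{-\beta}$ with $c$ small.

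We construct one prior for each of $S$ and $S'$. With prior probability at least $0.99-o(1)$, it will give a distribution with that support and the required signal. The two laws of the data will be at total variation distance $o(1)$. An estimator whose error probability is always below $1/4$ would distinguish them, which is a contradiction.

\subsection*{Proof of (ii)}

If $q\le2\beta$, the claim follows from (i). Assume $q>2\beta$.

\emph{States of a block.} A state consists of a finite measure on the block and a function $g$ with $|g|\le1$. It generates a Poisson process with that intensity, in which a point at $u$ carries an independent outcome with law $\mathsf B_{\theta g(u)}$. In local coordinates, let $\mathsf U$ be uniform on $E^{q+1}$, where $E$ is the set of points within $1/32$ of $\{1/4,3/4\}$.

The \emph{diffuse state} of a block assigned to $T\in\{S,S'\}$ has intensity $\lambda\mathsf U$ and $g=\chi_T$; we choose $\lambda$ below. An \emph{atomic state} has intensity $\sum_{i\le N}t_i\delta_{u_i}$, with $u_i\in E^{q+1}$, and values $g(u_i)=\pm r_i^\beta$, where
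\[
r_i=\min\Big\{\tfrac14,\ \min_{j\ne i}d(u_i,u_j)\Big\}>0,\qquad d(u,u')=\min\{|u_S-u'_S|_\infty,\ |u_{S'}-u'_{S'}|_\infty\}.
\]
Suppose that every block assigned to $S'$ is atomic, and every other block is atomic or diffuse. Apply interpolation with radius $r_i/k$ at the atoms and radius $1/(4k)$ at the grid points of diffuse blocks. It shows that $a(\theta g)$ satisfies (A3) with the set $S$. The same holds with $S$ and $S'$ exchanged.

For independent $u_1,\dots,u_N\sim\mathsf U$, there is a constant $A$ such that
\begin{equation}\label{sep}
E\prod_{i\le N}r_i^{-\beta}\le A^NN!.
\end{equation}
To see this, define $r_i^-$ and $r_i^+$ like $r_i$, using only $j<i$ and only $j>i$ respectively. Then $r_i\ge r_i^-r_i^+$. By Cauchy--Schwarz and symmetry, the left side of \eqref{sep} is at most $E\prod_i(r_i^-)^{-2\beta}$. Since $q>2\beta$, we have $\sup_u\int d(u,\cdot)^{-2\beta}d\mathsf U<\infty$. Hence $E\{(r_i^-)^{-2\beta}\mid u_1,\dots,u_{i-1}\}\le Ai$, and \eqref{sep} follows.

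\emph{The diffuse state is nearly a signed mixture of atomic states.} Signed measures on point configurations form a Banach algebra. The product is superposition, the norm is total variation, and the unit $\mathbf 1$ is the law of the empty configuration. Let $D_{u,b}$ be the law of a single point at $u$ with outcome law $\mathsf B_{\theta b}$. An atom with mass $t$ and value $b$ generates the law $\exp\{t(D_{u,b}-\mathbf 1)\}$. For $t\ge0$, its $j$th derivative in $t$ has norm at most $2^j$.

Take $\varrho$ from \eqref{cheb} on $[1/(20M),M/20]$, and set $\nu=\delta_0+\int t^{-1}(\delta_t-\delta_0)\,d\varrho(t)$. Then $\nu$ has total mass one, and
\[
\|\nu\|\le\Lambda:=361M,\qquad\int t\,d|\nu|\le9,\qquad\int P\,d\nu=P(0)+P'(0)\quad(\deg P\le M).
\]
Taylor's formula therefore gives
\begin{equation}\label{single}
\Big\|\int\exp\{t(D_{u,b}-\mathbf 1)\}\,d\nu(t)-D_{u,b}\Big\|\le\Lambda\frac{(M/10)^{M+1}}{(M+1)!}\le\Lambda e^{-M}.
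\end{equation}

Given $u_1,\dots,u_N$, let $\alpha_i$ be the signed measure on $\{\pm r_i^\beta\}$ with total mass one and first moment $\chi_T(u_i)$. Then $\|\alpha_i\|=r_i^{-\beta}$. Since $D_{u,b}$ is affine in $b$, we have $\int D_{u_i,b}\,d\alpha_i(b)=D_{u_i,\chi_T(u_i)}$. Put $\lambda=1/(2A\Lambda)$, and define a signed measure on atomic states, with values $g(u_i)=b_i$, by
\[
\Xi=\sum_{N\ge0}e^{-\lambda}\frac{\lambda^N}{N!}\,\mathsf U^{N}(du)\prod_{i\le N}\nu(dt_i)\,\alpha_i(db_i).
\]
It has total mass one. By \eqref{sep},
\[
\|\Xi\|\le\sum_N2^{-N}=2,\qquad\int\sum_it_i\,d|\Xi|\le9A\lambda\sum_NN2^{1-N}=36A\lambda .
\]

Let $\mathbb P_\Xi$ be the corresponding signed mixture of process laws, and let $\mathbb P_{\rm d}$ be the law generated by the diffuse state. For fixed $N$ and $u$, each is a product of $N$ factors. The $i$th factors have norm at most $\Lambda r_i^{-\beta}$, and by \eqref{single} they differ by at most $e^{-M}\Lambda r_i^{-\beta}$. Telescoping the products and using \eqref{sep},
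\begin{equation}\label{close}
\|\mathbb P_\Xi-\mathbb P_{\rm d}\|\le e^{-M}\sum_NN2^{-N}=2e^{-M}.
\end{equation}

\emph{The priors.} Write $\Xi=\Xi^+-\Xi^-$ for the Jordan decomposition, and let $z=\|\Xi^+\|\in[1,3/2]$. Define two probability distributions on states,
\[
\pi_0=\Xi^+/z,\qquad\pi_1=(\delta_{\rm diffuse}+\Xi^-)/z .
\]
Under the prior for $S$, blocks assigned to $S$ draw their states independently from $\pi_1$, and the other blocks draw from $\pi_0$. Under the prior for $S'$ the roles are reversed. Let $k$ be the least even integer with $K\lambda\ge8n$, so that $K\asymp n\log n$. By \eqref{close}, the two laws of the whole process differ by at most $2Ke^{-M}\to0$.

Under either prior, at least $K/4$ blocks are diffuse with probability $1-o(1)$. By Markov's inequality, the total intensity is at most $CK\lambda$ with probability at least $0.99$. On these events, normalize the intensity to obtain the law of $X$. The diffuse blocks then have probability at least $c$. Within each of them the coordinates are independent, so $\Delta_-\ge c\theta^2\ge c(n\log n)^{-2\beta/q}$.

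The total intensity is also at least $K\lambda/4\ge2n$, so the process has at least $n$ points with probability $1-o(1)$. Given the states, $n$ of these points chosen at random form an independent sample from this distribution. An estimator based on $n$ observations can thus be applied to the process, and the contradiction follows.\qed

\subsection*{Proof of (iii)}

Let $k$ be the least even integer with $k\ge n^{1/(2\beta+q)}$, and put $\tau=\theta/(10M^2)$. Choose the block uniformly, and choose $X$ uniformly among its grid points. Each block has a parameter $v\in[0,\theta]$. In a block assigned to $T\in\{S,S'\}$, put $b=(1+\chi_T)/2\in\{0,1\}$, and let $Y$ have the conditional law
\[
\tfrac14\delta_{b\tau}+\tfrac14\delta_{-b\tau}+\tfrac{1+v}6\,\delta_1+\tfrac{2-v}6\,\delta_{-1}.
\]
The Bayes value $a_{b,v}$ is the zero of $\Psi_{b,v}(a)=E\{(Y-a)+(Y-a)_+^s\}$. On $[-1,1]$ the slope of $\Psi_{b,v}$ lies in $[-5,-1]$, and $\Psi_{b,v}(0)=v/2+b\tau^s/4$. Hence
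\[
0\le a_{b,v}\le\theta,\qquad a_{0,v}\ge v/10,\qquad a_{0,0}=0,\qquad a_{1,0}\ge\tau^s/20 .
\]
Moreover, $\Psi_{0,v}=\Psi_{1,v}$ on $[\tau,\infty)$. So $f_0$ is constant on any block with $v\ge\theta/M^2$. On a block with $v=0$, it changes by at least $\tau^s/20$ when $\chi_T$ changes sign.

Take $\varrho=\varrho^+-\varrho^-$ from \eqref{cheb} on $[\theta/M^2,\theta]$, and let $z=\|\varrho^+\|\le5$. The probability measures
\[
\pi_0=\varrho^+/z,\qquad\pi_1=(\delta_0+\varrho^-)/z
\]
have the same first $M$ moments. Under the prior for $S$, draw $v$ independently from $\pi_1$ in blocks assigned to $S$, and from $\pi_0$ in the others. Reverse the roles for $S'$.

Under the prior for $S$, the function $f_0$ depends only on $X_S$, and interpolation gives (A3). With probability $1-o(1)$, at least $K/20$ blocks have $v=0$. In that case $\Delta_-\ge c\tau^{2s}\ge c\delta_n$. The same holds for $S'$.

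The parameters $v$ affect only the signs of the outcomes with $|Y|=1$. Condition on the rest of the data. With probability $1-o(1)$, each block contains $N\le2n/K$ such outcomes, and then $N\theta^2\le1$. Relative to $v=0$, their likelihood ratio is $\prod_{i\le N}(1+v\xi_i)$, where the $\xi_i$ are independent and centered with variance $1/2$. Products of the $\xi_i$ over distinct index sets are orthogonal. Hence the squared $L_2$ distance between the two mixture likelihood ratios is
\[
\sum_{j>M}\binom Nj2^{-j}\Big\{\int v^j\,d(\pi_1-\pi_0)\Big\}^2\le\sum_{j>M}\frac{(N\theta^2)^j}{j!}\le\frac1{M!}.
\]
Summing over blocks, the two laws of the data differ in total variation by at most $K/\sqrt{M!}+o(1)\to0$.\qed

\end{document}
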